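# Distributed Hard Thresholding Pursuit is a Threshold Contagion over the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed hard thresholding pursuit (DHTP) allows each node its own number of observations, but its published guarantee requires that every node could recover the signal alone. We ask how the observations should be divided among the nodes. Let node $l$ take about $2\alpha_l s\log(N/s)$ noiseless Gaussian observations of an $s$-sparse signal with equal nonzero magnitudes. We find the limiting behavior of every fixed iteration of DHTP, for every network matrix and almost every $\alpha$. At each iteration a node selects almost all of the support or almost none of it. With uniform weights on any graph, node $l$ succeeds exactly when its successful neighbors carry weight more than $1-\sqrt{\alpha_l}$. On a large symmetric network with spectral gap $\gamma$, recovery requires the average of the $\alpha_l$ to be at least $1/4+\gamma^2/12$. This bound is asymptotically sharp for every $\gamma\in[0,1]$, so fast mixing costs observations.

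## I. Introduction

Suppose that $L$ nodes observe a common $s$-sparse signal $x\in\mathbb R^N$ through
$$y_l=A_lx,\qquad A_l\in\mathbb R^{M_l\times N}.$$
In DHTP, each node selects a support, solves a least-squares problem on it, averages the result with those of its neighbors, and prunes. The averaging weights form a right stochastic matrix $H=(h_{lr})$.

The algorithm is due to Chouvardas et al. [1]. Zaki, Mitra, Rasmussen and Chatterjee [2] proved convergence under the restricted isometry condition $\max_l\delta_{3s}(A_l)<1/3$. They emphasized two freedoms of DHTP: the numbers $M_l$ may differ, and $H$ need not be doubly stochastic.

Their condition cannot show what these freedoms are worth. It does not involve $H$, and it implies the condition $\delta_{3s}<1/\sqrt3$ under which each node succeeds without communicating [3]. We therefore ask: *when do nodes with many observations pull up nodes with too few, and which networks make the best use of a given total?*

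### A. Literature survey

Other distributed methods pool information by computing the iterates of a centralized algorithm [4] or by voting on supports [5]. In [6], a joint convex program recovers related signals when one node has many observations and the others have few. These results do not describe DHTP.

For centralized hard thresholding, [7] and [8] give lower bounds on the Gaussian phase transition. Our unit $2s\log(N/s)$ is the threshold of basis pursuit for very sparse signals [9]. It also arises by comparing a true correlation with the largest false ones, as in analyses of one-step thresholding [10]. Exact state evolutions are known for approximate message passing [11], also with sublinear sparsity [12]. They rest on Bolthausen's idea of conditioning on the past [13], which we borrow. In DHTP the falsely selected coordinates carry non-vanishing energy and are fed back through the network, so they must be tracked too.

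Recovery that spreads from a well-measured seed is familiar from spatial coupling [14], [15]. There it spreads across blocks of the signal by the design of the sensing matrix. Here it spreads across nodes whose matrices are unstructured.

The limiting process is the linear threshold model [16]. Morris [17] proved that its contagion threshold on undirected networks is at most $1/2$, and his counting idea underlies our constant $1/4$. Least-cost activation in this model is known to reduce to a vertex ordering problem; see [18]. Orderings with convex costs are studied in [19]. We are not aware of earlier work that derives this model from a pursuit algorithm or gives the trade-off in Theorem 4.

### B. Contributions

1. We derive an exact state evolution for DHTP on every fixed network, with the same data reused in all iterations.
2. We prove that DHTP is a threshold contagion for a class of matrices that includes uniform weights on every graph.
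3. We determine the least average number of observations, exactly on that class and up to the largest weight in general.
4. We prove a sharp trade-off between this number and the spectral gap.

### C. Notation

Let $T$ be the support of $x$ and put $\Lambda=\log(N/s)$. The columns of $A_l$ are $a_{l,i}$. A set used as a subscript selects entries of a vector or columns of a matrix. The set $\operatorname{supp}(v,s)$ indexes the $s$ largest magnitudes of $v$, with ties broken by index. A vector is *flat* if it has exactly $s$ nonzero entries, all equal to $\pm s^{-1/2}$.

Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. Limits of random quantities are in probability, and $v\approx v'$ means $\|v-v'\|\to0$. We write $h_{\max}=\max_{l,r}h_{lr}$.

## II. DHTP Algorithm and Theoretical Analysis

**Algorithm 1 (DHTP at node $l$).** Set $\hat x_{l,0}=0$. For $k=1,2,\dots$:

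1. $S_{l,k}=\operatorname{supp}\big(\hat x_{l,k-1}+A_l^\top(y_l-A_l\hat x_{l,k-1}),s\big)$. The vector inside is the *proxy*.
2. $\tilde x_{l,k}$ equals $(A_l)_{S_{l,k}}^\dagger y_l$ on $S_{l,k}$ and zero elsewhere.
3. $\check x_{l,k}=\sum_rh_{lr}\tilde x_{r,k}$.
4. $\hat x_{l,k}$ equals $\check x_{l,k}$ on $\operatorname{supp}(\check x_{l,k},s)$ and zero elsewhere.

**Assumption 1.** The right stochastic matrix $H$ is fixed. The $A_l$ are independent, with i.i.d. $\mathcal N(0,1/M_l)$ entries. We let $N/s\to\infty$, with $s$ bounded or unbounded, and $M_l/(2s\Lambda)\to\alpha_l\in(0,\infty)$.

**Assumption 2.** The signal is deterministic, and its $s$ nonzero entries have equal magnitude. By scaling, we take it to be flat.

We say that DHTP *recovers* $x$ if $\max_l\|x-\hat x_{l,k}\|\to0$ for some fixed $k$.

### A. State evolution

We define a deterministic recursion. A node is either *informed* or in a state $(\eta,n)$, where $\eta\in[0,1/2]$ and $n\ge0$ is an integer. For node $l$, put $h=h_{ll}$ and $\theta=1/(1+\alpha_l)$. Given $\eta$, define
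$$\lambda_0=\frac1{1+\eta^2},\qquad w_i=\theta\lambda_i,\qquad \kappa_i=\frac{hw_i}{1-hw_i},\qquad \frac1{\lambda_{i+1}}=1+\kappa_i^2\,\frac{1-w_i}{w_i}.\tag{1}$$
The *amplitude* of the state $(\eta,n)$ is $c_n=\sqrt{\theta(1-\theta)\lambda_n}\le1/2$. For $0\le j<n$, put
$$\chi_{j,n}=1-(-1)^{n-j}\,\frac{1-w_j}{w_j}\,\kappa_j\cdots\kappa_n,\qquad Q_{j,n}=\lambda_j\lambda_{n+1}\chi_{j,n}^2.$$

Let $\mathcal I_k$ be the set of informed nodes after iteration $k$, with $\mathcal I_0=\emptyset$. Let $c^{(r)}$ be the amplitude of a node $r\notin\mathcal I_k$. Put
$$p=\sum_{r\in\mathcal I_k}h_{lr},\qquad m=\max_{r\notin\mathcal I_k}h_{lr}c^{(r)},\tag{2}$$
where an empty maximum is zero. The state of node $l$ after iteration $k+1$ is as follows.

- **(R1)** Suppose $k=0$ or $p>m$. The node is informed if $\alpha_l>(1-p)^2$. Otherwise its state is $(0,0)$.
- **(R2)** Suppose $m>p$ is attained at some $r\ne l$. The node is informed if $\alpha_l>1+m^2$. Otherwise its state is $(m,0)$.
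- **(R3)** Suppose $m>p$ is attained at $l$, whose state is $(\eta,n)$. Compare the numbers $\alpha_l\lambda_{n+1}$, $Q_{j,n}$ for $j<n$, and $1$. According to which is largest, the new state is informed, $(\eta,j)$, or $(\eta,n+1)$.

The three rules correspond to pruning that keeps the signal, a neighbor's false estimate, or the node's own false estimate. Call $\alpha=(\alpha_l)$ *regular* if every comparison made by the recursion has a unique winner. In particular $\alpha_l\neq1$, so all amplitudes are less than $1/2$.

**Theorem 1 (State evolution).** For every $H$, Lebesgue-almost every $\alpha$ is regular. For regular $\alpha$ and each fixed $k\ge1$,
$$\Big(\frac{|S_{l,k}\cap T|}{s},\ \|x-\tilde x_{l,k}\|^2\Big)\to\begin{cases}(1,\,0),&l\in\mathcal I_k,\\ \big(0,\,1+(c^{(l)})^2\big),&l\notin\mathcal I_k.\end{cases}$$
With $p,m$ as in (2), $\|x-\hat x_{l,k}\|$ tends to $1-p$ if $p>m$, and to $\sqrt{1+m^2}$ otherwise.

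DHTP recovers $x$ if and only if some $\mathcal I_k$ contains every node. In that case, with probability tending to one, $\hat x_{l,k'}=x$ for all $l$ and all $k'>k+\lceil\log_2s\rceil$.

### B. Contagion

Call $H$ *balanced* if its diagonal is positive and the nonzero entries of each row differ by a factor of at most two. An example is the uniform rule of [1], in which a node gives equal weight to itself and to each neighbor. The graph may be directed and may have any degrees.

**Theorem 2 (Contagion).** For every $H$ and regular $\alpha$,
$$\mathcal I_{k+1}\subseteq\Big\{l:\ \sum_{r\in\mathcal I_k}h_{lr}>1-\sqrt{\alpha_l}\Big\}.\tag{3}$$
A node in the right-hand set belongs to $\mathcal I_{k+1}$ if also $\sum_{r\in\mathcal I_k}h_{lr}\ge\frac12\max_rh_{lr}$. If $H$ is balanced, (3) is an equality for every $k$.

Thus recovery must start at a node with $\alpha_l>1$. A node that gives half of its weight to informed neighbors needs only a quarter as many observations.

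### C. The observation budget

Let $\alpha^*(H)$ be the infimum of $\frac1L\sum_l\alpha_l$ over regular $\alpha$ for which DHTP recovers $x$. Without communication it equals $1$. For a linear order $\prec$ of the nodes, put $q_l=\sum_{r\succeq l}h_{lr}$, and define
$$\Gamma(H)=\min_{\prec}\frac1L\sum_lq_l^2.$$

**Theorem 3 (Budget).** For every $H$,
$$\Gamma(H)\le\alpha^*(H)\le\Gamma(H)+h_{\max}\le\tfrac13+\tfrac53h_{\max}.$$
If $H$ is balanced, then $\alpha^*(H)=\Gamma(H)$.

For symmetric $H$, the *gap* is $1-\mu_2$, where $\mu_2$ is the second largest eigenvalue. When we consider sequences of networks, the limit in Assumption 1 is taken first for each network.

**Theorem 4 (Cost of mixing).**

(a) If $H$ is symmetric with gap $\gamma$ and $L\ge2$, then
$$\alpha^*(H)\ge\frac14+\frac{\gamma^2}{12}\Big(1-\frac1{L^2}\Big).$$

(b) Consider symmetric networks with $L\to\infty$ and gap tending to $\gamma$. If DHTP recovers $x$ for regular $\alpha$ with $\alpha_l\le a$ at all but $o(L)$ nodes, then $a\ge(1+\gamma)^2/4$.

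(c) For every $\gamma\in[0,1]$ there is such a sequence for which $\alpha^*(H)\to\frac14+\frac{\gamma^2}{12}$, and for which every $a>(1+\gamma)^2/4$ is achievable in (b).

For symmetric networks with small weights, the budget therefore lies between $1/4$ and about $1/3$, and networks with gap near one are the most expensive. The simulations in [2] use fastest-mixing weights. These maximize a lower bound on the gap, which works against the budget.

## III. Numerical Examples

The following values are computed from the theorems. They are not simulation results.

### A. Ring and complete graph

On a ring with weights $1/3$, give one node $\alpha_1>1$ and every other node $\alpha_l=a$, with $\alpha$ regular. DHTP recovers $x$ if $a>4/9$. If $a<4/9$, no second node becomes informed.

On the complete graph with weights $1/L$, the same allocation needs $a>(1-1/L)^2$. The best allocation there is graded, with $\alpha_l$ just above $(l/L)^2$. It gives $\alpha^*=(L+1)(2L+1)/(6L^2)$.

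### B. A directed ring

Let each node give weight $h\le1/2$ to itself and $1-h$ to its predecessor. A node with $\alpha_1>5/4$ always stays informed, and $\alpha_l>h^2$ suffices at the others. Hence $\alpha^*\le h^2+5/(4L)$. This matrix is doubly stochastic, so symmetry is essential in Theorem 4.

### C. Exchange can do harm

Let $L=2$, let both rows of $H$ be $(0.2,0.8)$, and take $\alpha=(1.05,0.5)$. Node 1 would recover $x$ alone. Node 2 alternates between the states $(0,0)$ and $(0,1)$, because $Q_{0,1}$ is about $1.21$. At node 1, the value $m$ then alternates between about $0.377$ and $0.293$. Both values satisfy $m>0.2$ and $1+m^2>1.05$. By (R2), node 1 is informed after the first iteration and after no later one.

## IV. Conclusion

For Gaussian matrices, DHTP transfers recovery from node to node by a threshold rule. Unequal numbers of observations save up to a factor of four on symmetric networks, and the spectral gap limits this saving sharply. On directed networks the saving is unbounded.

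These results concern DHTP itself and are not lower bounds for other protocols. They assume no noise and equal magnitudes, and they come without convergence rates. As usual for state evolution, the negative statements cover any fixed number of iterations. They do not cover a number that grows with $N$.

## V. Details of Theoretical Proofs

### A. Useful Lemmas

Write $\beta_l=1/\alpha_l$. We omit the node index when it is clear. Constants may depend on $H$, $\alpha$ and $k$.

For an $n_1\times n_2$ standard Gaussian matrix, the largest singular value exceeds $\sqrt{n_1}+\sqrt{n_2}+t$ with probability at most $e^{-t^2/2}$. If $n_1\ge n_2$, the smallest is below $\sqrt{n_1}-\sqrt{n_2}-t$ with at most the same probability [20, Thm. II.13].

Call a matrix $G$ *$\delta$-good* for a subspace $V$ if $\|G^\top G-I\|\le\delta$ and $\|\Pi_VG\|\le\delta$, where $\Pi_V$ is the orthogonal projection. Since $s=o(M)$, the bounds above give the following, with an absolute constant $c>0$.

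> **(G)** Fix $\delta\in(0,1)$ and a subspace $V$ of dimension $O(s)$. An $M\times O(s)$ matrix with i.i.d. $\mathcal N(0,1/M)$ entries fails to be $\delta$-good with probability at most $e^{-c\delta^2M}$ for large $N$. The same holds after a fixed unit vector of $V$ is projected out of its columns.

We now construct a model for $A_l$ on the coordinates that DHTP can reach. Put $R_0=T$ and $B_{l,0}=I_N$. Suppose that $R_{k-1}$ contains the supports of all $\hat x_{l,k-1}$. Let $e=x-\hat x_{l,k-1}$, replaced by $x$ if it is zero, and put
$$\xi_{l,k}=\frac{A_le}{\|A_le\|},\qquad b_{l,k}=\frac{B_{l,k-1}e}{\|B_{l,k-1}e\|}.$$
Let $C_{l,k}$ consist of the $s$ indices $i\notin R_{k-1}$ with the largest $|\langle a_{l,i},\xi_{l,k}\rangle|$. Let $\tau_{l,k}$ be the least of these $s$ values. Let $f_{l,k}$ be the flat vector on $C_{l,k}$ with the signs of these inner products. Define
$$R_k=R_{k-1}\cup\bigcup_lC_{l,k},\qquad B_{l,k}=B_{l,k-1}+\sqrt{\beta_l}\,b_{l,k}f_{l,k}^\top.$$

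Outside $R_{k-1}$ the proxy is a multiple of $A_l^\top\xi_{l,k}$. Hence $S_{l,k}\subseteq R_k$ almost surely, and the construction continues.

Each $b_{l,j}$ is supported in $R_{j-1}$, while $f_{l,j}$ is supported in $R_j\setminus R_{j-1}$. Thus $(B_{l,k}-I)^{k+1}=0$, and $B_{l,k}$ and its inverse have bounded norms. Also $B_{l,k}x=x$, and the columns indexed by $R_k$ do not change after step $k$.

**Lemma 1.** For fixed $k$:

(a) $|C_{l,k}\cap C_{r,k}|=o(s)$ for $r\ne l$;

(b) $\tau_{l,k}\ge(1-o(1))\sqrt{2\Lambda/M_l}$;

(c) $(A_l)_{R_k}^\top(A_l)_{R_k}\approx(B_{l,k})_{R_k}^\top(B_{l,k})_{R_k}$.

*Proof.* We use induction. For $k=0$ only (c) is asserted, and it follows from (G).

Condition on all $C_{l,j}$ with $j<k$ and on the columns of all the matrices indexed by $R=R_{k-1}$. These determine the earlier iterates and $\xi_{l,k}$. The only restriction on a remaining column of $A_l$ is that it lies in
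$$K_l=\{a:\ |\langle a,\xi_{l,j}\rangle|<\tau_{l,j}\text{ for all }j<k\}.$$
This is a product condition. The remaining columns are therefore independent, and each is Gaussian conditioned on $K_l$. In particular, the $C_{l,k}$ are independent uniform $s$-subsets of $R^c$. Their expected overlaps are $O(s^2/N)$, which proves (a).

Fix $\varepsilon\in(0,1)$. By (b) for earlier steps, we may assume that $K_l^c$ has Gaussian measure at most $2ke^{-(1-\varepsilon/2)^2\Lambda}\le\frac12$. Each conditional density is then at most twice the Gaussian density. Put $\xi=\xi_{l,k}$, $C=C_{l,k}$, $f=f_{l,k}$ and $Z_i=\sqrt M\langle a_i,\xi\rangle$. Then
$$\Pr\big(|Z_i|>(1-\varepsilon)\sqrt{2\Lambda}\big)\ge e^{-(1-\varepsilon)^2\Lambda-O(\log\Lambda)}-2ke^{-(1-\varepsilon/2)^2\Lambda}\gg\frac sN.$$
The number of such indices is binomial, so Chebyshev's inequality gives (b).

By a union bound and the chi-square Chernoff bound, the probability that some $s$-set has $\sum Z_i^2>2(1+\varepsilon)s\Lambda$ is at most
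$$\binom Ns2^s\big(2\mathrm e(1+\varepsilon)\Lambda\big)^{s/2}e^{-(1+\varepsilon)s\Lambda}\to0.$$
So $\|A_C^\top\xi\|\le\sqrt\beta+o(1)$. By (b), $\langle A_C^\top\xi,f_C\rangle\ge\sqrt\beta-o(1)$. Hence $A_C^\top\xi\approx\sqrt\beta f_C$.

Let $V$ be the range of $A_R$, which contains $\xi$. Under the Gaussian law, $(I-\xi\xi^\top)a_i$ is independent of $Z_i$. Consider $s$-sets $U\subseteq R^c$ on which all $|Z_i|>(1-\varepsilon)\sqrt{2\Lambda}$, but for which $(I-\xi\xi^\top)A_U$ is not $\delta$-good for $V$. Their expected number is at most
$$\binom Ns2^s\big(2e^{-(1-\varepsilon)^2\Lambda}\big)^se^{-c\delta^2M}\le e^{2\varepsilon s\Lambda+O(s)-c\delta^2M}.$$
This tends to zero if $\varepsilon<c\delta^2\alpha_l/2$. Thus $(I-\xi\xi^\top)A_C$ is $o(1)$-good for $V$.

Let $W=R_k\setminus R$, and condition further on all $C_{r,k}$ and on $A_C$. The columns of $A_{W\setminus C}$ are independent and satisfy one more constraint of the same type. By (b), their densities are again at most twice the Gaussian density. They fail to be $\delta$-good for the range of $A_{R\cup C}$ with probability at most $2^{Ls}e^{-c\delta^2M}\to0$.

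Consequently $A_W\approx\sqrt\beta\,\xi f_W^\top+G$, where $G$ is $o(1)$-good for $V$. It follows that
$$A_W^\top A_W\approx I+\beta f_Wf_W^\top,\qquad A_W^\top A_R\approx\sqrt\beta f_W\,\xi^\top A_R\approx\sqrt\beta f_W\,b_{l,k}^\top(B_{l,k})_R.$$
The last step uses (c) for $k-1$, applied to $e/\|e\|$. On the other hand, $(B_{l,k})_W=I_W+\sqrt\beta\,b_{l,k}f_W^\top$, and both $b_{l,k}$ and the columns of $(B_{l,k})_R$ are supported in $R$. So $B_{l,k}$ has the same Gram blocks, which proves (c). ∎

The next lemma shows that selection is stable.

**Lemma 2.** Let $v'\approx v$ and $S=\operatorname{supp}(v',s)$, and let $t>t'$ be constants. If at least $s-o(s)$ indices satisfy $\sqrt s|v_i|\ge t$, then only $o(s)$ indices of $S$ satisfy $\sqrt s|v_i|\le t'$.

*Proof.* If $S$ contains $n$ of the small indices, it omits at least $n-o(s)$ of the large ones. Pair them. In each pair $v'$ ranks the small index at least as high as the large one. The pair therefore contributes at least $(t-t')^2/(2s)$ to $\|v-v'\|^2$. ∎

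**Lemma 3.** Almost every $\alpha$ is regular.

*Proof.* There are countably many finite sequences of outcomes of the comparisons. Fix one. The squares of the quantities compared next are then rational functions of $\theta_r=1/(1+\alpha_r)$, $1\le r\le L$. A nonzero rational function vanishes on a null set. It suffices to show that no two competitors are identical functions, ignoring zero weights, which cannot win. We check this near the origin, keeping the outcomes formally fixed.

By induction, all $\lambda_i$ are analytic at the origin and equal $1$ there. Thus $(h_{lr}c^{(r)})^2$ has linear part $h_{lr}^2\theta_r$, while $p^2$ is constant. This settles the comparisons that choose the rule. Each comparison involving $\alpha_l$ is settled because only that side is unbounded near the origin.

It remains to compare the $Q_{j,n}$ with each other and with $1$. Here $h>0$. Set $\theta_r=0$ for $r\ne l$, which makes $\eta=0$, and let $\theta=\theta_l\downarrow0$. By (1), $\lambda_{i+1}=F(\theta\lambda_i)$ for an analytic function $F(w)=1-h^2w+O(w^2)$. Therefore
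$$\lambda_{i+1}-\lambda_i\sim(-h^2\theta)^{i+1},\qquad\chi_{j,n}-1\sim-h(-h\theta)^{n-j}.\tag{4}$$

For $j<j'<n$, the quantity $\log(Q_{j',n}/Q_{j,n})$ is a sum of two terms, asymptotic to $(-h^2\theta)^{j+1}$ and $-2h(-h\theta)^{n-j'}$. They can cancel only if $n-j'=j+1$ and $h^j=2$. This is impossible.

For $j\le n-2$, (4) gives $Q_{j,n}\le1-h^2\theta+O(\theta^2)<1$.

Finally, $Q_{n-1,n}=\Phi(\theta,\lambda_{n-1})$, where $\Phi$ is analytic near $(0,1)$ and $\Phi(0,\lambda)=\lambda$. So $\Phi$ is strictly increasing in $\lambda$ there. Let $\lambda^*$ be the solution of $\lambda=F(\theta\lambda)$ near $1$. For the constant sequence $\lambda^*$, (1) gives $\chi_{n-1,n}=1/\lambda^*$, so $\Phi(\theta,\lambda^*)=1$. By (4), $\lambda_{n-1}\ne\lambda^*$. Hence $Q_{n-1,n}\ne1$. ∎

The last lemma is a local version of the contraction argument in [2], [3].

**Lemma 4.** If $\max_l\|x-\hat x_{l,k}\|\to0$, then with probability tending to one, $\hat x_{l,k'}=x$ for all $l$ and all $k'>k+\lceil\log_2s\rceil$.

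*Proof.* The singular value bounds and union bounds give constants $K\geq1$ and $\varepsilon>0$ such that, with probability tending to one, every node satisfies:

- $\|A_U^\top A_U-I\|\le K$ whenever $|U|\le3s$;
- $\|A_U^\top A_U-I\|\le1/6$ whenever $U\supseteq T$ and $|U\setminus T|\le2\varepsilon s$.

Indeed, the two families contain at most $e^{3s\Lambda+O(s)}$ and $e^{2\varepsilon s\Lambda+O(s)}$ sets.

Let $\zeta$ be the current maximum error. The proxy at a node is $x+(A^\top A-I)(x-\hat x)$. Comparing it on $T\setminus S$ and on $S\setminus T$ gives
$$\|x_{T\setminus S}\|\le\sqrt2\,\big\|\big((A^\top A-I)(x-\hat x)\big)_{S\triangle T}\big\|.\tag{5}$$
Thus $|S\setminus T|\le2K^2\zeta^2s$. Also $\hat x$ has at most $\zeta^2s$ nonzero entries outside $T$. If $2K^2\zeta^2\le\varepsilon$, the second bound applies to the union of $T$, $S$ and the support of $\hat x$. Then (5) gives $\|x_{T\setminus S}\|\le\sqrt2\zeta/6$.

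The normal equations give $\|x-\tilde x\|^2\le\|x_{T\setminus S}\|^2+\|x-\tilde x\|^2/36$, so $\|x-\tilde x\|\le\zeta/4$. Averaging preserves this bound, and pruning at most doubles it. Hence $\zeta$ is at least halved in each iteration. Once $\zeta<s^{-1/2}$, every node selects $S=T$ and obtains $x$. ∎

### B. Proof of Theorem 1

Regularity is Lemma 3. For the rest, fix a regular $\alpha$. At node $l$ and iteration $k$, write $B=B_{l,k}$ and $E=B-I$. A column of $E$ has norm $\sqrt{\beta/s}$ if its index lies in $D_l=\bigcup_{j\le k}C_{l,j}$, and is zero otherwise.

Let $g$ be flat with support $U$. Call $g$ *neutral* at $l$ if $\|E_U\|_F\to0$. For a vector $u$ with $\|u\|\to1$, call $g$ *aligned with $u$* at $l$ if
$$\|E_U-\sqrt\beta\,ug_U^\top\|_F\to0.$$
In the second case $|U\setminus D_l|=o(s)$. By Lemma 1(a), $g$ is then neutral at every other node. Its support meets $T$, and the support of any vector aligned at another node, in $o(s)$ indices. The signal $x$ is neutral everywhere. Changing $o(s)$ entries of a flat vector affects none of these properties.

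**Induction hypothesis.** After iteration $k$, an informed node has $|S_{l,k}\triangle T|=o(s)$ and $\tilde x_{l,k}\approx x$.

For a node in state $(\eta,n)$, there are flat vectors $g_0,\dots,g_n$ and, if $\eta>0$, a neutral flat vector $v$, all supported in $R_k$. The supports of $x,v,g_0,\dots,g_n$ meet pairwise in $o(s)$ indices. Define
$$t_0=-\eta v,\qquad t_{i+1}=-\kappa_i\Big(t_i+\frac{g_i}{\sqrt{\beta\lambda_i}}\Big),\qquad u_i=\sqrt{\lambda_i}\,(x+t_i).\tag{6}$$
Then each $g_i$ is aligned with $u_i$, and $\tilde x_{l,k}\approx c_ng_n$. Moreover, $S_{l,k}$ differs from the support of $g_n$ in $o(s)$ indices.

By (1), (6) and $\theta=\beta/(1+\beta)$, we have $\|u_i\|\to1$ and
$$\big\|t_i+g_i/\sqrt{\beta\lambda_i}\big\|^2\to(1-w_i)/w_i.\tag{7}$$

We now pass from iteration $k-1$ to iteration $k$.

**Pruning.** Let $g^{(r)}$ be the last flat vector in the list of node $r$. By the hypothesis,
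$$\check x_{l,k-1}\approx px+\sum_{r\notin\mathcal I_{k-1}}h_{lr}c^{(r)}g^{(r)}.$$
The supports are disjoint up to $o(s)$ indices, and the largest coefficient is unique. By Lemma 2, $\hat x=\hat x_{l,k-1}$ is asymptotically the term with that coefficient. For $k=1$ we have $\hat x=px$ with $p=0$, which starts the induction.

**Selection.** Put $d=B(x-\hat x)$ and $S=S_{l,k}$. By Lemma 1(c), the proxy restricted to $R_k$ is asymptotically
$$\pi=\hat x+d+E^\top d.$$
We have $\sqrt s\,|(E^\top d)_i|\le\sqrt\beta\|d\|$ for all $i$. Equality holds on $C_{l,k}$, because $d=\|d\|b_{l,k}$. Let $\nu$ be the limit of $\sqrt\beta\|d\|$, which is computed below.

On the support of a neutral vector, $E^\top d\approx0$. On the support of a vector $g$ aligned with $u$, $E^\top d\approx\sqrt\beta\langle u,d\rangle g$.

In each case below, $\hat x+d$ is asymptotically a combination of finitely many flat *candidates*. They are neutral or aligned, and have nearly disjoint supports in $R_{k-1}$. On the support of a candidate, $\pi$ is asymptotically a constant multiple of that candidate. Call the absolute value of the constant its *level*. Off these supports, $\pi\approx E^\top d$. Lemma 2 gives two conclusions.

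(i) If one level exceeds $\nu$ and all the other levels, then $S$ differs from the support of that candidate in $o(s)$ indices.

(ii) Suppose that $\nu$ exceeds all levels. For each $\varepsilon>0$, all but $o(s)$ indices of $S$ avoid the candidates and satisfy $\sqrt s\,|(E^\top d)_i|\ge\nu-\varepsilon$. This is near equality in the Cauchy–Schwarz inequality. Hence the flat vector on $S$ with the signs of $E^\top d$ is aligned with $d/\|d\|$.

**Least squares.** By Lemma 1(c), the boundedness of $B^{-1}$, and $Bx=x$, we have $(\tilde x_{l,k})_S\approx B_S^\dagger x$. If $|S\triangle T|=o(s)$, this gives $\tilde x_{l,k}\approx x$.

Suppose instead that $S$ is, up to $o(s)$ indices, the support of a vector $g$ aligned with $u$, and that $u_S\approx0$ and $x_S\approx0$. Then
$$B_S^\top B_S\approx I+\beta g_Sg_S^\top,\qquad B_S^\top x\approx\sqrt\beta\langle u,x\rangle g_S,$$
and so
$$\tilde x_{l,k}\approx\frac{\sqrt\beta\,\langle u,x\rangle}{1+\beta}\,g.\tag{8}$$
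For $u=u_i$, the coefficient tends to $c_i$.

It remains to compute the levels.

**Case (R1).** Here $\hat x\approx px$ and $d\approx(1-p)x$. The only candidate is $x$, with level $1$, and $\nu=\sqrt\beta(1-p)$. If $\alpha_l>(1-p)^2$, then (i) applies. Otherwise (ii) and (8) give the state $(0,0)$.

**Case (R2).** Here $\hat x\approx mv$, where $v=g^{(r)}$ is neutral at $l$. Thus $d\approx x-mv$ and $\nu=\sqrt{\beta(1+m^2)}$. The candidates $x$ and $v$ have levels $1$ and $0$. If $\alpha_l>1+m^2$, then (i) applies to $x$. Otherwise (ii) and (8) give the state $(m,0)$.

**Case (R3).** Here $\hat x\approx hc_ng_n$. Put
$$z_j=g_j+\sqrt\beta\,u_j=\sqrt{\beta\lambda_j}\,\big(x+t_j+g_j/\sqrt{\beta\lambda_j}\big).$$
Then $Bg_j\approx z_j$ and $\|z_j\|^2\to1+\beta$. Since $c_n\sqrt{\beta\lambda_n}=w_n$,
$$d\approx x-hc_nz_n=(1-hw_n)(x+t_{n+1}),\qquad\nu=(1-hw_n)\sqrt{\beta/\lambda_{n+1}}.$$
The candidates are $x,v,g_0,\dots,g_n$.

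- The level of $x$ is $1-hw_n=\nu\sqrt{\alpha_l\lambda_{n+1}}$.
- For $j<n$, the level of $g_j$ is the limit of $|\langle z_j,d\rangle|$. By (6), $t_{n+1}$ equals $(-1)^{n-j+1}\kappa_j\cdots\kappa_n\,(t_j+g_j/\sqrt{\beta\lambda_j})$ plus a combination of $g_{j+1},\dots,g_n$. By (7), the level is $(1-hw_n)\sqrt{\beta\lambda_j}\,|\chi_{j,n}|=\nu\sqrt{Q_{j,n}}$.
- The level of $g_n$ is the limit of $hc_n+\langle z_n,d\rangle$, which is $\sqrt{\beta\lambda_n}\,(1-h\theta)$. It is below $\nu$, because $w_n\le\theta$ and $\lambda_n\lambda_{n+1}<1$.
- The level of $v$ is the limit of $|\langle v,d\rangle|$, which is $(1-hw_n)\eta\kappa_0\cdots\kappa_n$. If $\beta>1$, it is at most $\lim\|d\|<\nu$. If $\beta\le1$, all $\kappa_i\le1$, so it is below the level of $x$.

The winner is therefore the one given by (R3). If $x$ wins, the node is informed. If $g_j$ wins, we truncate the list after $g_j$. If $\nu$ wins, (ii) supplies a new vector $g_{n+1}$ aligned with $u_{n+1}$. In the last two cases (8) gives the required estimate. This completes the induction.

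The stated limits follow from the hypothesis and the pruning step. If $\mathcal I_k$ contains every node, all errors tend to zero. Conversely, if all errors $\|x-\hat x_{l,k}\|$ tend to zero, then $p=1$ at every node, so $\mathcal I_{k+1}$ contains every node. Lemma 4 gives exact recovery. ∎

### C. Proof of Theorem 2

Under (R1), a node is informed exactly when $p>1-\sqrt{\alpha_l}$. Under (R2) and (R3), it can be informed only if $\alpha_l>1$, and then that inequality holds trivially. This proves (3).

Amplitudes are below $1/2$. Hence $p\ge\frac12\max_rh_{lr}$ forces (R1), which proves the second claim.

Let $H$ be balanced. Equality in (3) holds for $k=0$. Inductively, $\mathcal I_k$ contains all nodes with $\alpha_l>1$ when $k\ge1$. If $p>0$, balance gives $p\ge\frac12\max_rh_{lr}$, and the second claim applies. If $p=0$, then $l\notin\mathcal I_k$ because $h_{ll}>0$. So $\alpha_l<1$, and $l$ belongs to neither side of (3). ∎

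### D. Proof of Theorem 3

Suppose that DHTP recovers $x$, and order the nodes by the time at which they are first informed. If this time is $k+1$ for node $l$, then $\mathcal I_k$ consists of predecessors of $l$. By (3),
$$\alpha_l>q_l^2.\tag{9}$$
This proves $\alpha^*\ge\Gamma$.

Now fix an optimal order. Regular vectors are dense, so the choices below can be made regular. If $H$ is balanced, take each $\alpha_l$ just above $q_l^2$. By Theorem 2 and induction, $\mathcal I_k$ contains the first $k$ nodes. Hence $\alpha^*=\Gamma$.

For general $H$, make the same choice whenever $1-q_l\ge h_{\max}/2$. At the remaining nodes, take $\alpha_l$ just above $1+h_{\max}^2/4$, a number that is at most $q_l^2+h_{\max}$. These nodes are informed at the first iteration. They stay informed by (R1) and (R2), since $m\le h_{\max}/2$. Theorem 2 again shows that $\mathcal I_k$ contains the first $k$ nodes. Hence $\alpha^*\le\Gamma+h_{\max}$.

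Finally, in a uniformly random order, one given node follows $l$ with probability $1/2$, and two given nodes both follow $l$ with probability $1/3$. So
$$\mathbb E\,q_l^2=\frac{1+h_{ll}+h_{ll}^2}{3}+\frac16\sum_{r\ne l}h_{lr}^2\le\frac13+\frac23h_{\max}.$$
This bounds $\Gamma$ and proves the last inequality. ∎

### E. Proof of Theorem 4

Number the nodes in any order and put
$$\Delta_l=\sum_{r>l}h_{lr}-\sum_{r<l}h_{lr},\qquad\omega_l=\frac{L+1-2l}{L}.$$
Then $q_l\ge(1+\Delta_l)/2\ge0$. Let $\mathbf 1_j$ be the indicator vector of the first $j$ nodes. Symmetry and the variational characterization of $\mu_2$ give
$$\sum_{l\le j}\Delta_l=\mathbf 1_j^\top(I-H)\mathbf 1_j\ge\gamma\,\frac{j(L-j)}L=\gamma\sum_{l\le j}\omega_l.\tag{10}$$
Both sides vanish at $j=L$.

**(a)** The sequence $\omega_l$ is decreasing, so summation by parts in (10) gives $\langle\omega,\Delta\rangle\ge\gamma\|\omega\|^2$. By the Cauchy–Schwarz inequality,
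$$\|\Delta\|^2\ge\gamma^2\|\omega\|^2=\gamma^2\,\frac{L^2-1}{3L}.$$
Since $\sum_l\Delta_l=0$, we get $\frac1L\sum_lq_l^2\ge\frac14+\frac{\|\Delta\|^2}{4L}$. Theorem 3 gives the claim.

**(b)** Use the order in (9), and let $n_0=o(L)$ be the number of exceptional nodes. Choose $j=o(L)$ with $n_0/j\to0$. By (9) and (10),
$$j\sqrt a+n_0\ge\sum_{l\le j}q_l\ge\frac j2\big(1+\gamma-o(1)\big).$$
Dividing by $j$ gives $\sqrt a\ge(1+\gamma)/2$.

**(c)** Let $J$ be the matrix with all entries $1/L$. Let $P$ average uniformly over the nodes within cyclic distance $\rho=\lfloor\sqrt L\rfloor$, and take
$$H=\gamma J+(1-\gamma)P.$$
The first Fourier mode shows that $\mu_2(P)\ge\cos(2\pi\rho/L)\to1$. Hence the gap of $H$ tends to $\gamma$. Also $h_{\max}\to0$.

In the natural order, all but $2\rho$ nodes satisfy
$$q_l=\frac12+\gamma\Big(\frac12-\frac lL\Big)+o(1),$$
uniformly in $l$. The mean of $q_l^2$ therefore tends to $\frac14+\frac{\gamma^2}{12}$. Theorem 3 and part (a) give the limit of $\alpha^*(H)$.

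For this order, the allocation in the proof of Theorem 3 has $\alpha_l\le q_l^2+o(1)$. This is at most $(1+\gamma)^2/4+o(1)$ at all but $2\rho=o(L)$ nodes. ∎

## References

[1] S. Chouvardas, G. Mileounis, N. Kalouptsidis and S. Theodoridis, "Greedy sparsity-promoting algorithms for distributed learning," *IEEE Trans. Signal Process.*, 2015.

[2] A. Zaki, P. P. Mitra, L. K. Rasmussen and S. Chatterjee, "Estimate exchange over network is good for distributed hard thresholding pursuit," arXiv:1709.07731.

[3] S. Foucart, "Hard thresholding pursuit: an algorithm for compressive sensing," *SIAM J. Numer. Anal.*, 2011.

[4] S. Patterson, Y. C. Eldar and I. Keidar, "Distributed compressed sensing for static and time-varying networks," arXiv:1308.6086.

[5] D. Sundman, S. Chatterjee and M. Skoglund, "Design and analysis of a greedy pursuit for distributed compressed sensing," arXiv:1403.6974.

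[6] D. Richards, S. N. Negahban and P. Rebeschini, "Distributed machine learning with sparse heterogeneous data," arXiv:1912.01417.

[7] J. D. Blanchard, C. Cartis, J. Tanner and A. Thompson, "Phase transitions for greedy sparse approximation algorithms," arXiv:1004.1821.

[8] C. Cartis and A. Thompson, "A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing," arXiv:1309.5406.

[9] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, 2009.

[10] A. K. Fletcher, S. Rangan and V. K. Goyal, "Necessary and sufficient conditions for sparsity pattern recovery," *IEEE Trans. Inf. Theory*, 2009.

[11] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

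[12] K. Takeuchi, "Generalized approximate message-passing for compressed sensing with sublinear sparsity," arXiv:2409.06320.

[13] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Comm. Math. Phys.*, 2014.

[14] F. Krzakala, M. Mézard, F. Sausset, Y. Sun and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Phys. Rev. X*, 2012.

[15] D. L. Donoho, A. Javanmard and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, 2013.

[16] M. Granovetter, "Threshold models of collective behavior," *Amer. J. Sociol.*, 1978.

[17] S. Morris, "Contagion," *Rev. Econ. Stud.*, 2000.

[18] G. Como, F. Fagnani and S. Durand, "Intervention problems in the Linear Threshold Model: a general formulation and new results," arXiv:2609.17146.

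[19] N. A. Borsik and P. Madarasi, "Separable convex optimization over indegree polytopes," arXiv:2509.06182.

[20] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.
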